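# Generalizing Case Frames Without a Thesaurus

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is concerned with generalizing case frames from corpus data when no thesaurus is available. Suppose that the distribution of $N$ nouns in each of $V$ contexts is close to a tree cut model with $k$ classes, all cuts being taken from one unknown thesaurus. We give a polynomial time algorithm which estimates the distribution from $n$ examples, with total variation error at most three times that of the best such model plus $\tilde O(\sqrt{k(V+N)/n})$. When $V\ge N$, this rate is the best possible up to logarithms, even for a learner who is given the thesaurus. No assumption is made on rank, separation, word frequencies or the shape of the tree. A second algorithm constructs an explicit thesaurus, at the price of further logarithmic factors. The method replaces the minimization of a loss by a convex game between models. We also show that code length behaves differently. There a thesaurus gives the rate $1/n$. Without one we attain $1/\sqrt n$, even for ambiguous words, and this exponent is optimal in polynomial time under the planted clique conjecture.

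**Keyword:** Case Frame, Tree Cut Model, Thesaurus Construction, Distribution Estimation, Convex Relaxation

## 1 Introduction

A corpus contains only a small fraction of the acceptable combinations of verbs and nouns, so the observed case frames must be generalized. Li and Abe formulated this task as the estimation of a *tree cut model* (Li & Abe 95). For each verb and slot, one cuts a given thesaurus into a few noun classes and assigns a probability to each class. Their algorithm efficiently finds the cut of minimum description length (MDL). They named its dependence on the thesaurus as its weakness. They also remarked that a method using no prior knowledge is hard to make both efficient and theoretically sound.

The purpose of this paper is to determine how much data a thesaurus saves. With unlimited computation it saves little, since a tree can be described in $O(N\log N)$ bits and MDL can search over all trees. The question is what can be done in polynomial time.

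Earlier methods which use no thesaurus fall into three groups. The first builds word classes by greedy merging or annealing, with no guarantee on the result (Brown et al. 92; Pereira et al. 93; Li & Abe 96). The second recovers classes or hierarchies under conditioning or separation assumptions (Stratos et al. 14; Korchinski et al. 26). The third assumes that the co-occurrence matrix has low rank (Huang et al. 18; Jain & Orlitsky 20). The result closest to ours is that of Jain and Orlitsky, who learn a distribution of rank $r$ to error $\varepsilon$ from $\tilde O(r(V+N)/\varepsilon^2)$ examples. Different verbs cut a thesaurus in different places, however, and the rank can be $N$ even when every cut has $O(\log N)$ classes. In the related problem of statistical seriation, the general optimal rates of (Flammarion et al. 19) are obtained by searching over all orders.

We show that $\tilde O(k(V+N)/\varepsilon^2)$ examples suffice in polynomial time, whatever the rank (Proposition 1), and that a thesaurus can be constructed from the same amount of data (Proposition 2). When $V\ge N$, this is optimal up to logarithms even if the thesaurus is given (Proposition 4). To our knowledge these are the first efficient methods with such guarantees. Propositions 3 and 5 determine the best exponent attainable efficiently when error is measured by code length. The exponent is worse there, which explains why our main algorithm is not based on likelihood.

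## 2 The Problem Setting

### 2.1 Co-occurrence Data

We call a verb together with a slot name a *context*. There are $V$ contexts $v$ and $N\ge2$ nouns $x$, and a pair $\omega=(v,x)$ is a *cell*. We observe $n\ge 2$ independent cells from an arbitrary unknown distribution $P$. We write $\hat P$ for their empirical distribution and $P(v)$, $P(x)$ for marginals.

The error of an estimate $Q$ is

$$\|Q-P\|_1=\sum_\omega|Q(\omega)-P(\omega)|,$$

which is twice the total variation distance. It bounds, within a factor of two, the average error of the conditional distributions $Q(\cdot\mid v)$. It is also the natural measure for disambiguation, since the excess error of choosing the more probable analysis is controlled by $\ell_1$ errors. A word-based model needs on the order of $VN$ examples to make this error small.

Throughout, $\log$ is to the base 2 and $h=\lceil\log N\rceil$. The letter $c$ denotes positive absolute constants, and $\tilde O$ hides logarithmic factors.

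### 2.2 Class-Based Models

Consider a finite family of noun classes. Its *overlap* $D$ is the largest number of classes containing one noun. The family need not form a tree, so multiple inheritance is allowed.

A *class-based model* gives each class $C$ a distribution $B_C$ on $C$. It gives each context $v$ a partition $\Gamma_v$ of the nouns into classes of the family, with weights $A_{v,C}\ge0$ whose sum over all $v$ and $C\in\Gamma_v$ is one. It defines

$$M(v,x)=A_{v,C}\,B_C(x)\qquad\text{for }x\in C\in\Gamma_v. \tag{1}$$

Its *mean size* is

$$k=\sum_v\frac{P(v)+1/V}{2}\,|\Gamma_v|. \tag{2}$$

Thus $k\le\max_v|\Gamma_v|$ and $\sum_v|\Gamma_v|\le 2Vk$. The learner knows none of the classes, partitions or weights.

### 2.3 Tree Cut Models of an Unknown Thesaurus

A *thesaurus* is a rooted tree whose leaves are the nouns. A *cut* is a set of nodes whose sets of leaves partition the nouns. In a *tree cut model*, every $\Gamma_v$ is a cut of the same thesaurus and every $B_C$ is uniform. In a *weighted* tree cut model, $B_C(x)$ is instead proportional to an arbitrary positive word weight $\mu(x)$ (cf. Abe & Li 96).

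The depth of the tree does not matter. List the leaves from left to right, so that each node becomes an interval. Every interval is a disjoint union of at most $2h$ dyadic intervals, and every noun lies in at most $h+1$ dyadic intervals. Hence a tree cut model of mean size $k$, weighted or not, is a class-based model with

$$\text{mean size}\le 2hk,\qquad\text{overlap}\le h+1. \tag{3}$$

For example, let $V=N$, and place $\sqrt N$ equal classes under a balanced binary tree. Let each verb put half of its mass on one class and spread the rest evenly, with every class used. The cuts have $O(\log N)$ nodes and the rank is $\sqrt N$. For constant error, the word-based bound is $N^2$ examples, the low rank bound is $\tilde O(N^{3/2})$, and ours is $\tilde O(N)$.

## 3 Generalization Method Based On a Game

MDL gives each model a score consisting of a data term and a complexity term. We keep this division, but score *pairs* of models. Estimation by pairwise tests is classical (Yatracos 85; Devroye & Lugosi 01), and zero-sum games are used for it in (Bousquet et al. 19). Our test is essentially that of (Baraud 21). We also take from that work the observation that sampling noise need only be controlled in comparisons with one fixed model. Baraud leaves computation aside. Our contribution is a convex relaxation which keeps the statistical rate.

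### 3.1 Calculating the Score

Put $\theta=1-1/n$ and $H=\lceil3n\ln n\rceil$. Probabilities will be rounded to the values $\theta^t$, where the *level* $t$ ranges over $0,\dots,2H$.

A *table* $z$ assigns to each cell $\omega$ a probability vector $(z_{\omega,t})_t$ on the levels. Its mean is $Q_z(\omega)=\sum_tz_{\omega,t}\theta^t$. Let $\mathcal Z$ be the polytope of tables with $1\le\sum_\omega Q_z(\omega)\le1+4/n$.

The data term measures how badly $z$ loses to $z'$:

$$T(z,z')=\sum_\omega\sum_{s,t}z_{\omega,s}\,z'_{\omega,t}\,\operatorname{sgn}(\theta^s-\theta^t)\left(\frac{\theta^s+\theta^t}{2}-\hat P(\omega)\right). \tag{4}$$

In each cell, the table proposing the larger value loses if the observed frequency falls below the midpoint of the two proposals.

For the complexity term, let $L=4H+1$ and $\zeta=e^{2\pi i/L}$. For $\xi=1,\dots,L-1$, define the $V\times N$ *phase matrix*

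$$\Phi_\xi(z)(\omega)=\sum_tz_{\omega,t}\,\zeta^{\xi t}. \tag{5}$$

Put $\alpha_v=\hat P(v)+1/V$ and $\beta_x=\hat P(x)+1/N$. Let $\|F\|_w$ be the sum of the singular values of the matrix $(\sqrt{\alpha_v\beta_x}\,F(v,x))$. This is the smoothed weighted trace norm of (Foygel et al. 11). Define

$$\operatorname{pen}(z)=\lambda\sum_{\xi=1}^{L-1}b_\xi\,\|\Phi_\xi(z)\|_w,\qquad b_\xi=\frac1{\min(\xi,L-\xi)},\qquad\lambda=8\sqrt{\frac{(V+N)\ln n}{n}}. \tag{6}$$

Phase matrices are useful for two reasons. First, the phase matrix of a rounded model is obtained by raising each entry to an imaginary power. This preserves the product form (1) and gives every factor modulus one. The norm is therefore small however unequal the probabilities are. Second, the sign in (4) is a combination of phases with total weight $O(\log n)$, so the same norms control the sampling noise.

The total score is

$$G(z,z')=T(z,z')+\operatorname{pen}(z)-\operatorname{pen}(z'). \tag{7}$$

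It is convex in $z$ and satisfies $G(z,z')=-G(z',z)$.

### 3.2 An Efficient Algorithm

We seek a table which loses appreciably to no other table. The algorithm Find-Equilibrium obtains one by letting a table play against itself.

```
algorithm Find-Equilibrium(sample) := distribution
1.  if n < 100 (V+N) ln n then return(uniform distribution)
2.  z_1 := any table in Z
3.  for j = 1, ..., n^8
4.      g_j := a subgradient of G( . , z_j) at z_j
5.      z_{j+1} := Euclidean projection of z_j - n^(-5) g_j onto Z
6.  z := average of z_1, ..., z_{n^8}
7.  return(Q_z divided by its total mass)
```
Figure 1: The algorithm Find-Equilibrium

The algorithm is not told $k$ or $D$. The following proposition is our main result, and its proof is in Appendix A.

**Proposition 1** *Find-Equilibrium runs in time polynomial in $V$, $N$ and $n$. For every distribution $P$ and every class-based model $M$ of mean size $k$ and overlap $D$, its output $Q$ satisfies, with probability at least $1-1/n$,*

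$$\|Q-P\|_1\le3\|M-P\|_1+c\sqrt{\frac{Dk(V+N)\log^3n}{n}}. \tag{8}$$

*If $M$ is a tree cut model of any thesaurus, weighted or not, the same holds with $\log^2N$ in place of $D$.*

We may apply (8) to the model which best balances its two terms. The algorithm thus competes with the best thesaurus and the best level of generalization at once.

The proposition also applies to whole case frames with dependent slots. Suppose that there are $r$ slots, each with its own unknown thesaurus. Suppose that each verb partitions the $r$-tuples of nouns into at most $k$ products of classes, with constant probability on each product. Regard the verb and the first $a$ nouns as the context, and the remaining nouns as a single word. Refinement into dyadic intervals gives mean size at most $k(2h)^{r-a}$ and overlap at most $(h+1)^{r-a}$. For fixed $r$, therefore, $\tilde O(k(VN^a+N^{r-a})/\varepsilon^2)$ examples suffice.

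### 3.3 Constructing the Thesaurus

The output $Q$ is a matrix of probabilities, whereas a lexicographer would want classes. We obtain them by repeatedly pairing subtrees. Each subtree is represented by one of its nouns, chosen by coin tosses. Hierarchical matching with random representatives comes from network design (Meyerson et al. 00; Goel & Estrin 03). Here it is used with the distances

$$d_j(x,y)=\sum_v\min\{\tau,\;2^j|Q(v,x)-Q(v,y)|\}. \tag{9}$$

For each context, (9) charges either the error of merging two classes of size $2^j$ or a price $\tau$ for keeping them apart.

```
algorithm Find-Thesaurus(Q, tau) := thesaurus and cuts
1.  add dummy nouns with Q = 0 until there are 2^h nouns
2.  S_0 := all nouns, each representing itself
3.  for j = 0, ..., h-1
4.      find a perfect matching of S_j of minimum total d_j
5.      for each matched pair {x,y}
6.          join their subtrees under a new node
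7.          call it sharp for v if 2^j |Q(v,x) - Q(v,y)| > tau
8.          choose x or y as its representative by a fair coin
9.      S_{j+1} := the chosen representatives
10. for each context v
11.     cut at the maximal subtrees with no node sharp for v
12.     give each noun the value Q(v, representative of its class)
13. delete the dummy nouns and return the result
```
Figure 2: The algorithm Find-Thesaurus

Given $k\ge1$, put $K=2Vk$. We run Find-Thesaurus $\lceil\log n\rceil$ times for each $\tau=2^a/(nK)$, where $a=0,\dots,\lceil\log 3n\rceil$. Among the results having at most $5h^2K$ classes in total, we keep the one closest to $Q$ in $\ell_1$ and normalize it. If there is none, or if its mass is zero, we return the uniform model.

**Proposition 2** *Given the sample and $k$, this procedure, applied to the output of Find-Equilibrium, runs in polynomial time. It returns a binary thesaurus and a tree cut model $\hat M$ of it with at most $10h^2k$ classes per context on average. For every $P$ and every tree cut model $M$ of mean size at most $k$, on any thesaurus, with probability at least $1-2/n$,*

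$$\|\hat M-P\|_1\le c\log N\left(\|M-P\|_1+\sqrt{\frac{k(V+N)\log^2N\,\log^3n}{n}}\right). \tag{10}$$

The proof is in Appendix B. The tree found need not be the tree of $M$, which in general cannot be identified from the distribution.

### 3.4 Ambiguous Words

A noun with several senses may belong to several classes used by the same verb. We therefore define a *mixture model* by

$$M(v,x)=\sum_{C\in\Gamma_v}A_{v,C}\,B_C(x),$$

where the classes in $\Gamma_v$ may intersect and need not cover the nouns. Imaginary powers do not preserve sums, so the argument for Proposition 1 does not apply directly. We can nevertheless bound the excess code length $\mathrm{KL}(P\|Q)=\sum_\omega P(\omega)\ln(P(\omega)/Q(\omega))$.

**Proposition 3** *There is a polynomial time algorithm which, given $k$, $D$ and $n\ge kD(V+N)$ examples, outputs $Q$ with the following property. For every $P$ and every mixture model $M$ with overlap at most $D$ and all $|\Gamma_v|\le k$,*

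$$\mathbb E\,\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|M)+c\log^2n\,\sqrt{\frac{kD(V+N)}{n}}.$$

Norm constraints are known to give such rates for Lipschitz losses (Srebro & Shraibman 05; Hazan et al. 12). The logarithm is not Lipschitz near zero. In Appendix C we replace it by a concave lower bound which is Lipschitz at each scale and exact on the models of interest.

## 4 Optimality Results

### 4.1 Total Variation

The following bound is a standard application of Assouad's method. A proof is included in Appendix D.

**Proposition 4** *Let $k\le N$, with both even. Over tree cut models whose cuts have at most $k$ classes, every estimator has worst case expected $\ell_1$ error at least $c\min\{1,\sqrt{(kV+N)/n}\}$. On a suitable thesaurus known to the estimator, the error is still at least $c\min\{1,\sqrt{kV/n}\}$.*

Hence the rates in Propositions 1 and 2 are optimal up to logarithms when $V\ge N$, and for all $V$ when $k$ is polylogarithmic.

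### 4.2 Code Length

Suppose that $P$ is a tree cut model of a known thesaurus. Expected divergence $\tilde O(kV/n)$ is then attainable efficiently, by mixing over cuts as in (Willems et al. 95) and averaging the successive predictions as in (Yang & Barron 99). This rate is lost when the thesaurus is withheld.

We use the search form of the *planted clique conjecture*. Fix any $0<\delta<1/2$, and plant a clique on $\lfloor m^{1/2-\delta}\rfloor$ random vertices of the random graph $G(m,1/2)$. The conjecture states that no randomized polynomial time algorithm finds it with probability bounded away from zero as $m\to\infty$.

**Proposition 5** *Assume the planted clique conjecture, and fix $a,\eta>0$. No polynomial time estimator without the thesaurus guarantees*

$$\mathbb E\,\mathrm{KL}(P\|Q)\le a(\log n)^a\left(\frac{k(V+N)}{n}\right)^{1/2+\eta} \tag{11}$$

*for all tree cut models $P$ with cuts of at most $k$ classes. This holds already for $V=N$, $k=O(\log N)$ and $n=\lfloor N^2/2\rfloor$.*

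The proof, in Appendix E, follows the style of reductions for matrix estimation and planted models in (Brennan et al. 18; Shah et al. 19). Table 1 summarizes the results. Its last entry follows from Proposition 3 and the refinement used in (3).

| Measure of error | Thesaurus given | No thesaurus |
|---|---|---|
| $\ell_1$ distance | $\sqrt{kV/n}$ | $\sqrt{kV/n}$ |
| Excess code length | $kV/n$ | $\sqrt{kV/n}$ |

Table 1: Polynomial time rates for tree cut models with $V\ge N$, up to logarithms

The usual way to bound the $\ell_1$ error of a likelihood method is to take the square root of a bound on its divergence. By Proposition 5, a general bound of the form (11) for an efficient method would yield only the exponent $1/4$. Proposition 1 reaches $1/2$ because it works with the $\ell_1$ distance directly.

## 5 Conclusions

We have given a method of generalizing case frames which needs no thesaurus. It has the following merits: (1) it runs in polynomial time; (2) it competes with every thesaurus, whether or not the data follow a tree cut model; (3) when $V\ge N$, its total variation rate is within logarithms of the best rate attainable with the thesaurus; (4) it can return a thesaurus of its own.

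Several limitations remain. The running time is a polynomial of high degree, and we make no claim about practical performance. When $V$ is much smaller than $N$, our upper and lower bounds can differ by a factor of $\sqrt k$ besides logarithms. We do not know whether the factor $\log N$ multiplying $\|M-P\|_1$ in (10) can be made constant, or whether (8) extends to general mixture models.

## A Proof of Proposition 1

If $n<100(V+N)\ln n$, the right side of (8) exceeds 2 for a suitable $c$, and there is nothing to prove. Assume the contrary. Then $n>1000$, $V+N\le n$, $L\le n^2$ and $\lambda\le0.8$. Note also that $\sum_\xi b_\xi\le2+4\ln n$.

**Step 1: rounding the model.** For $a\in[0,1]$, let $e(a)$ be the largest $e\in\{0,\dots,H\}$ with $\theta^e\ge a$. Either $\theta^{e(a)}\le a/\theta$, or $\theta^{e(a)}=\theta^H\le n^{-3}$. For $x\in C\in\Gamma_v$ put

$$t^*(v,x)=e(A_{v,C})+e(B_C(x)),\qquad M'(v,x)=\theta^{t^*(v,x)}.$$

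Then $M\le M'\le\theta^{-2}M+n^{-3}$ in every cell, so $\|M'-M\|_1\le4/n$. The table $z^*$ which puts all mass of cell $\omega$ on level $t^*(\omega)$ therefore lies in $\mathcal Z$. It does not depend on the sample.

**Step 2: the algorithm finds an equilibrium.** We use the argument of online gradient descent (Zinkevich 03). The diameter of $\mathcal Z$ is at most $\sqrt{2VN}\le n$. Each of the $VN(2H+1)$ coordinates of $g_j$ has absolute value at most $1+2\lambda\sum_\xi b_\xi$, which gives $\|g_j\|_2\le n^2$.

Fix $z'\in\mathcal Z$ and write $\rho=n^{-5}$. Projection onto $\mathcal Z$ does not increase the distance to $z'$. Together with antisymmetry and convexity, this gives

$$\begin{aligned}G(z_j,z')&=G(z_j,z_j)-G(z',z_j)\le\langle g_j,z_j-z'\rangle\\&\le\frac{\|z_j-z'\|_2^2-\|z_{j+1}-z'\|_2^2}{2\rho}+\frac{\rho n^4}{2}.\end{aligned}$$

Average over the $n^8$ rounds and use convexity again. The table $z$ of line 6 satisfies

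$$G(z,z')\le1/n\qquad\text{for all }z'\in\mathcal Z. \tag{12}$$

Each round requires $L-1$ singular value decompositions and one convex quadratic program. The inequalities above tolerate additive errors, so approximate subgradients and projections of inverse polynomial accuracy suffice. They replace $1/n$ in (12) by $2/n$, which is the bound we use below. The running time is thus polynomial.

**Step 3: the sampling noise.** Put $\bar\alpha_v=P(v)+1/V$ and $\bar\beta_x=P(x)+1/N$. Bernstein's inequality gives

$$\Pr\{|\alpha_v-\bar\alpha_v|>\bar\alpha_v/2\}\le2e^{-n\bar\alpha_v/10}\le2n^{-10},$$

and likewise for each $\beta_x$.

Define $W_\xi(\omega)=\zeta^{-\xi t^*(\omega)}(\hat P(\omega)-P(\omega))$, and write $\|\cdot\|$ for the operator norm. We use the matrix Bernstein inequality (Tropp 12, Theorem 1.6). For independent centered complex $V\times N$ matrices $Y_l$ with $\|Y_l\|\le R$, it states that

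$$\Pr\Big\{\Big\|\sum_lY_l\Big\|\ge y\Big\}\le(V+N)\exp\left(-\frac{y^2/2}{\sigma^2+Ry/3}\right),$$

where $\sigma^2$ is the larger of $\|\sum_l\mathbb EY_lY_l^*\|$ and $\|\sum_l\mathbb EY_l^*Y_l\|$.

If the $l$-th example is $(v,x)$, let $X_l$ be the matrix whose only nonzero entry is $\zeta^{-\xi t^*(v,x)}/\sqrt{\bar\alpha_v\bar\beta_x}$, in that cell. Then $\|X_l\|\le\sqrt{VN}$. The matrix $\mathbb EX_lX_l^*$ is diagonal, with entries

$$\sum_x\frac{P(v,x)}{\bar\alpha_v\bar\beta_x}\le N.$$

Similarly $\|\mathbb EX_l^*X_l\|\le V$. Centering only decreases these second moments. Hence for $Y_l=X_l-\mathbb EX_l$ we may take $R=V+N$ and $\sigma^2\le n(V+N)$.

With $y=n\lambda/2$, the probability bound is at most $n\cdot n^{-6}$. The matrix $n^{-1}\sum_lY_l$ has entries $W_\xi(v,x)/\sqrt{\bar\alpha_v\bar\beta_x}$. Take a union bound over $v$, $x$ and $\xi$. With probability at least $1-1/n$, every ratio $\alpha_v/\bar\alpha_v$ and $\beta_x/\bar\beta_x$ lies in $[1/2,2]$, and

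$$\Big\|\big(W_\xi(v,x)/\sqrt{\alpha_v\beta_x}\big)_{v,x}\Big\|\le\lambda\qquad\text{for all }\xi.$$

We work on this event from now on. By duality of the trace and operator norms,

$$\Big|\sum_\omega F(\omega)W_\xi(\omega)\Big|\le\lambda\|F\|_w\qquad\text{for every matrix }F\text{ and every }\xi. \tag{13}$$

**Step 4: the penalty dominates the noise.** The integers $-2H,\dots,2H$ represent each residue modulo $L$ once. Fourier inversion therefore gives, for all levels $s$ and $t$,

$$\operatorname{sgn}(\theta^s-\theta^t)=\sum_{\xi=1}^{L-1}a_\xi\zeta^{\xi(s-t)},\qquad a_\xi=-\frac1L\sum_{|j|\le2H}\operatorname{sgn}(j)\zeta^{-\xi j}.$$

The last sum consists of two geometric sums, each of modulus at most $1/\sin(\pi\xi/L)\le Lb_\xi/2$. Thus $|a_\xi|\le b_\xi$. Define

$$E(z)=\sum_{\omega,s}z_{\omega,s}\operatorname{sgn}\big(\theta^s-M'(\omega)\big)\big(\hat P(\omega)-P(\omega)\big).$$

By (13), simultaneously for all tables,

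$$|E(z)|=\Big|\sum_\xi a_\xi\sum_\omega\Phi_\xi(z)(\omega)W_\xi(\omega)\Big|\le\operatorname{pen}(z). \tag{14}$$

**Step 5: the model has a small penalty.** Since each $\Gamma_v$ is a partition, $\Phi_\xi(z^*)=UY^{\mathsf T}$, where

$$U_{v,C}=\mathbf 1[C\in\Gamma_v]\,\zeta^{\xi e(A_{v,C})},\qquad Y_{x,C}=\mathbf 1[x\in C]\,\zeta^{\xi e(B_C(x))}.$$

The trace norm of a product is at most the product of the Frobenius norms. Using $\alpha_v\le2\bar\alpha_v$ and $\sum_x\beta_x=2$, we get

$$\|\Phi_\xi(z^*)\|_w\le\Big(\sum_v\alpha_v|\Gamma_v|\Big)^{1/2}\Big(D\sum_x\beta_x\Big)^{1/2}\le\sqrt{8kD}.$$

Hence

$$\operatorname{pen}(z^*)\le c\sqrt{Dk(V+N)\log^3n/n}. \tag{15}$$

**Step 6: conclusion.** For real numbers $a,b,p,\hat p$,

$$\operatorname{sgn}(a-b)\left(\frac{a+b}2-\hat p\right)\ge\frac{|a-b|}2-|b-p|-\operatorname{sgn}(a-b)(\hat p-p).$$

Substitute this in (4), with $a=\theta^s$ and $b=M'(\omega)$. Jensen's inequality gives

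$$T(z,z^*)\ge\tfrac12\|Q_z-M'\|_1-\|M'-P\|_1-E(z).$$

By (14), the term $\operatorname{pen}(z)$ in $G(z,z^*)$ absorbs $E(z)$. Step 2 then yields

$$\|Q_z-M'\|_1\le2\|M'-P\|_1+2\operatorname{pen}(z^*)+4/n.$$

Normalization moves $Q_z$ by at most $4/n$, and $\|M'-M\|_1\le4/n$. Therefore

$$\|Q-P\|_1\le3\|M-P\|_1+2\operatorname{pen}(z^*)+20/n.$$

With (15) this proves (8). The assertion about tree cut models follows from (3). □

## B Proof of Proposition 2

Fix $Q$ and put $\varepsilon=\|Q-M\|_1$. Consider one run of Find-Thesaurus. Let $\tilde M$ be its unnormalized output and $\tilde K$ the total size of its cuts. Let $\mathrm{Cost}$ be the sum of the costs of its $h$ matchings.

First we bound the size. A node lies strictly above the cut for $v$ exactly when it is sharp for $v$ or is an ancestor of such a node. Each sharp node accounts for at most $h$ of these. A cut in a binary tree has one more node than there are nodes strictly above it. Each pair of a context and a node sharp for it contributes $\tau$ to the cost. Hence

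$$\tilde K\le V+h\cdot\mathrm{Cost}/\tau. \tag{16}$$

Next we bound the error. Let a noun lie in the class $C$ of the cut for $v$, and follow the representatives from that noun up to $C$. The representative changes at a node exactly when the noun lies below the child which lost the coin toss. If the node was formed from $\{x,y\}$ in round $j$, this happens for $2^j$ nouns. For each of them the value changes by $|Q(v,x)-Q(v,y)|$. No node inside $C$ is sharp for $v$, so the total change $2^j|Q(v,x)-Q(v,y)|$ equals the corresponding term of (9). By the triangle inequality,

$$\|\tilde M-Q\|_1\le\mathrm{Cost}. \tag{17}$$

Deleting the dummy nouns, and removing empty or unary nodes, increases neither size nor error.

It remains to bound the cost. Order the nouns as the leaves of the thesaurus of $M$. Put the dummy nouns last and set $M=0$ on them. Along this order, row $v$ of $M$ changes value at most $|\Gamma_v|$ times, and $\sum_v|\Gamma_v|\le K$. Put $\varepsilon_x=\sum_v|Q(v,x)-M(v,x)|$. For any $x$ and $y$,

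$$d_j(x,y)\le\tau\,\big|\{v:M(v,x)\ne M(v,y)\}\big|+2^j(\varepsilon_x+\varepsilon_y).$$

Match the first member of $S_j$ in this order with the second, the third with the fourth, and so on. The pairs span disjoint intervals, so this matching costs at most

$$\tau K+2^j\sum_{x\in S_j}\varepsilon_x.$$

The minimum matching costs no more. Whichever matchings are chosen, a representative survives each round with conditional probability $1/2$. Thus $\Pr\{x\in S_j\}=2^{-j}$, and

$$\mathbb E\,\mathrm{Cost}\le h(\tau K+\varepsilon). \tag{18}$$

One of the values of $\tau$ which we try satisfies $\varepsilon+1/n\le\tau K\le2(\varepsilon+1/n)$. For this value, Markov's inequality gives $\mathrm{Cost}\le4h\tau K$ with probability at least $1/2$. With probability at least $1-1/n$, this occurs in one of the repetitions. By (16), (17) and $K\ge V$, that run has

$$\tilde K\le5h^2K,\qquad\|\tilde M-Q\|_1\le8h(\varepsilon+1/n).$$

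The run we keep is at least as close to $Q$. Normalization at most doubles the distance to the probability distribution $Q$. Consequently

$$\|\hat M-P\|_1\le\|Q-P\|_1+16h\big(\|Q-P\|_1+\|M-P\|_1+1/n\big),$$

and Proposition 1 gives (10). Minimum cost perfect matchings are computable in polynomial time. □

## C Proof of Proposition 3

For a real matrix $F$, let $\|F\|_{\max}$ be the minimum, over factorizations $F=UY^{\mathsf T}$, of the largest Euclidean row norm of $U$ times that of $Y$. Its balls are described by semidefinite constraints.

For a class $\mathcal F$ of functions on cells, put

$$\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{l=1}^n\sigma_lf(\omega_l),$$

where the $\omega_l$ are the examples and the $\sigma_l$ are independent random signs. Write $Pf$ for the mean of $f$ under $P$. We use two known facts.

1. The max-norm ball of radius $\gamma$ has $\mathcal R\le c\gamma\sqrt{(V+N)/n}$, for every $P$ (Srebro & Shraibman 05).
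2. If $\psi$ is 1-Lipschitz, then $\mathbb E\sup_{f\in\mathcal F}(\hat P-P)(\psi\circ f)\le2\mathcal R(\mathcal F)$. This is symmetrization followed by contraction (Ledoux & Talagrand 91).

Put $u=n^{-3}$ and $J=\lceil4\log n\rceil+1$. Call a sequence $Z=(Z_0,\dots,Z_J)$ of nonnegative matrices *feasible* if

$$\|Z_j\|_{\max}\le4\sqrt{kD}\ \text{ for all }j,\qquad\sum_{\omega,j}2^{-j}Z_j(\omega)\le1.$$

Define $Q_Z=u+\sum_j2^{-j}Z_j$ and

$$\phi_Z(\omega)=\int_u^\infty\min\Big\{y,\;u+\sum_j\min(2^{-j},y)Z_j(\omega)\Big\}\frac{dy}{y^2}.$$

This function is concave in $Z$ and $O(\log n)$-Lipschitz in each entry. It can be evaluated explicitly, since the minimum is piecewise linear in $y$. In polynomial time we can thus find a feasible $\hat Z$ which maximizes $\hat P\phi_Z$ to within $1/n$. The output $Q$ is $Q_{\hat Z}$ divided by its mass, which is at most $1+1/n$.

For every feasible $Z$,

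$$\phi_Z(\omega)\le\int_u^\infty\min\{y,Q_Z(\omega)\}\frac{dy}{y^2}=1+\ln\frac{Q_Z(\omega)}u. \tag{19}$$

Equality holds if every nonzero $Z_j(\omega)$ is at least one. Indeed, if some such $j$ has $2^{-j}>y$, then both minima equal $y$. Otherwise the two expressions inside them coincide.

We now represent $M$. For $a\in(0,1]$ let $\ell(a)=\lceil\log(1/a)\rceil$, so that $1\le2^{\ell(a)}a<2$. Let $Z_j^*(v,x)$ be $2^j$ times the sum of those positive terms $A_{v,C}B_C(x)$ for which $\ell(A_{v,C})+\ell(B_C(x))=j$. Every nonzero entry of $Z_j^*$ is at least one. Moreover $Z_j^*=UY^{\mathsf T}$, where

$$U_{v,(C,a)}=2^aA_{v,C}\,\mathbf 1[\ell(A_{v,C})=a],\qquad Y_{x,(C,a)}=2^{j-a}B_C(x)\,\mathbf 1[\ell(B_C(x))=j-a],$$

and entries belonging to absent or zero weights are zero. The row norms are at most $2\sqrt k$ and $2\sqrt D$, so $Z^*$ is feasible. In each cell at most $D\le n$ terms have $j>J$, and each of them is at most $n^{-4}$. Hence $Q_{Z^*}\ge M$.

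Apply fact 2 for each $y$, with $\psi(t)=\min\{y,u+t\}$, and then fact 1 for each $j$. This gives

$$\begin{aligned}\Delta:=\mathbb E\sup_Z(\hat P-P)\phi_Z&\le c\sqrt{\frac{kD(V+N)}n}\;\sum_{j=0}^J\int_u^\infty\min(2^{-j},y)\frac{dy}{y^2}\\&\le c\log^2n\,\sqrt{\frac{kD(V+N)}n},\end{aligned}$$

since each integral is at most $1+\ln(1/u)$.

By the choice of $\hat Z$, we have $\mathbb E\,P\phi_{\hat Z}\ge P\phi_{Z^*}-\Delta-1/n$. Use (19) for $\hat Z$ and its equality case for $Z^*$, and allow $1/n$ for normalization. We obtain

$$\mathbb E\,P\ln Q\ge P\ln M-\Delta-2/n,$$

which is the assertion. □

## D Proof of Proposition 4

Take $2d$ symbols arranged in $d$ pairs, and put $\varepsilon=\frac14\min\{1,\sqrt{d/n}\}$. In each pair assign the probabilities $(1\pm\varepsilon)/(2d)$, in an independent uniformly random order.

Reversing one pair changes the law of the sample by a divergence of at most $4n\varepsilon^2/d\le1/4$. By Pinsker's inequality, any guess of the order of that pair is wrong with probability at least $1/4$. An estimate which fails to order a pair correctly has error at least $\varepsilon/d$ on it. The expected $\ell_1$ error is therefore at least $\varepsilon/4$.

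For the second assertion, fix a thesaurus with a cut of $k$ classes. Take as symbols the $Vk$ pairs of a context and a class. The choice of a noun within its class carries no information, and summing an estimate over classes does not increase its error. This gives the bound with $kV$.

When the thesaurus is unknown, we may instead put all mass on one context and take the nouns as symbols. Each resulting distribution is a tree cut model with two classes, the heavy nouns and the light nouns. This gives the bound with $N$. The larger of the two bounds proves the first assertion. □

## E Proof of Proposition 5

Suppose that an estimator satisfies (11). We may assume $\eta<1/2$. Let $\mathcal G$ be a planted clique instance on $m$ vertices, with clique size $\kappa=\lfloor m^{1/2-\eta/2}\rfloor$.

Add $m$ new vertices, and make each new pair an edge with probability $1/2$. Plant $\lfloor m/\kappa\rfloor$ disjoint $\kappa$-cliques among the new vertices, and relabel all vertices at random. The result is $G(2m,1/2)$ with $q=\lfloor m/\kappa\rfloor+1$ disjoint random cliques. Given this graph and the unordered collection of cliques, the original clique is uniformly distributed among them.

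Call the first $m$ vertices contexts and the others nouns. A cell is *forbidden* if its two vertices lie in the same planted clique. There are $O(m\kappa)=o(m^2)$ forbidden cells. Let $P$ be uniform on the other cells.

Group the nouns by clique, with one further group for the remaining nouns. Place the nonempty groups under a balanced binary tree. Each row of $P$ is zero on at most one group and constant elsewhere. So $P$ is a tree cut model with cuts of at most $1+\lceil\log(q+1)\rceil$ classes.

We can sample from $P$ without knowing the cliques. Give a cell the count zero if it is an edge. Otherwise give it an independent Poisson count with parameter $\ln2$, conditioned to be positive. Such a count can be sampled in polynomial time with negligible error. An unconditioned Poisson variable with this parameter is zero with probability $1/2$. Hence, given the cliques, the allowed cells have independent Poisson counts with parameter $\ln2$, and the forbidden cells have count zero.

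With probability $1-o(1)$ the total count is at least $n=\lfloor m^2/2\rfloor$, and we abort otherwise. List the counted cells in random order and keep the first $n$. Given the cliques and the total, these are independent examples from $P$.

Run the estimator on them, and *mark* a cell if $Q(\omega)<1/(4m^2)$. Call a cell *wrong* if it is allowed and marked, or forbidden and unmarked. Each wrong cell contributes at least $1/(4m^2)$ to the left side of the standard inequality

$$\sum_\omega\Big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\Big)^2\le\mathrm{KL}(P\|Q).$$

By (11), the expected number of wrong cells is $\tilde O(m^{3/2-\eta})$.

Choose a random vertex $v$ of the original clique. By the symmetry noted above, it is uniform among the $q\kappa\ge m$ clique vertices, even given $Q$. It is a context with probability $1/2$. The expected number of wrong cells in its row, counted as zero if it is a noun, is $\tilde O(m^{1/2-\eta})=o(\kappa)$.

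Let $X$ be the set of nouns in the original clique, and let $S$ be the set of nouns marked in row $v$. By Markov's inequality and concentration of $|X|$, with probability $1/2-o(1)$ the vertex $v$ is a context, $|X|\ge\kappa/3$, and $|S\mathbin\triangle X|\le0.03|X|$.

Given the original clique, $X$ is independent of the edges of $\mathcal G$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every vertex of $\mathcal G$ outside the clique has at most $0.6|X|$ neighbors in $X$.

On these events, the vertices of $\mathcal G$ adjacent to at least three quarters of $S$ are exactly the original clique. We try every row, and output a resulting set if it is a $\kappa$-clique. With probability $1-o(1)$ the planted clique is the only one of that size in $\mathcal G$. We therefore find it in polynomial time with probability at least $1/2-o(1)$, contrary to the conjecture. □
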